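# The Optimal Rank-Free Lipschitz Constant for the Gradient of the Fischer–Burmeister Merit Function on Euclidean Jordan Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kong, Tunçel and Xiu proved that the squared norm of the Fischer–Burmeister (FB) function on a Euclidean Jordan algebra of rank $r$ has a Lipschitz continuous gradient. Their constant is of order $r^{10}$. We show that, for the trace inner product, the gradient of $\frac12\|\Phi_{FB}\|^2$ is $(3+\sqrt{10})$-Lipschitz in every Euclidean Jordan algebra, and that no smaller number works for all of them. We also prove that this gradient and the FB function itself are strongly semismooth in every such algebra, including the exceptional one.

**Key words:** *Fischer–Burmeister function, Euclidean Jordan algebra, Lipschitz constant, strong semismoothness*

**Mathematics Subject Classification:** *90C33, 65K05; 17C20, 15A45, 49J52*

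## 1 Introduction

The scalar FB function [8] is
$$\phi(a,b):=a+b-\sqrt{a^2+b^2},\qquad a,b\in\mathbb R.$$
It vanishes exactly when $a\ge0$, $b\ge0$ and $ab=0$. Algorithms for complementarity problems rely on two of its properties: $\phi$ is strongly semismooth, and $\phi^2$ has a Lipschitz continuous gradient.

Both properties have been extended to matrix and second-order cones. Sun and Sun [15] proved strong semismoothness of the FB function for real symmetric matrices and for second-order cones. Chang, Chen and Pan [4] treated complex and quaternionic Hermitian matrices. Lipschitz continuity of the gradient of the squared norm is due to Sim, Sun and Ralph [14] for symmetric matrices. For second-order cones it is due to Chen, Sun and Sun [6], who also showed that the gradient is semismooth; see [5] for a parametric version.

On a Euclidean Jordan algebra $\mathcal J$ with symmetric cone $K$, the FB function and its merit function are
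$$\Phi_{FB}(x,y):=x+y-(x^2+y^2)^{1/2},\qquad \Psi_{FB}(x,y):=\tfrac12\|\Phi_{FB}(x,y)\|^2. \tag{1.1}$$
Gowda, Sznajder and Tao [9] showed that the zeros of $\Phi_{FB}$ are the orthogonal pairs in $K\times K$. Liu, Zhang and Wang [12] showed that $\Psi_{FB}$ is differentiable. The work closest to ours is that of Kong, Tunçel and Xiu [10], whose main theorem states that $\nabla\Psi_{FB}$ is globally Lipschitz. Their proof gives a constant of order $r^{10}$, where $r$ is the rank of $\mathcal J$. Since this constant governs the step sizes of descent methods, one is led to ask:

> Is there a Lipschitz constant for $\nabla\Psi_{FB}$ that is valid in all Euclidean Jordan algebras, and if so, what is the smallest one?

We prove that the smallest one is $3+\sqrt{10}\approx6.162$. In each individual algebra the best constant is at least $3+2\sqrt2\approx5.828$, so our bound always exceeds it by less than 6%. The main tool is a new inequality for the inverse of the Lyapunov operator.

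We also prove that $\nabla\Psi_{FB}$ and $\Phi_{FB}$ are strongly semismooth. Ordinary semismoothness follows from [2], because these maps are Lipschitz and semialgebraic, but the quadratic estimate does not. For $\Phi_{FB}$ our result answers the question that closes [10]; the case not covered by [4, 15] is the exceptional algebra. For $\nabla\Psi_{FB}$ we know of no earlier proof even for symmetric matrices or second-order cones.

Section 2 contains background material and the inequalities on the Lyapunov operator. Section 3 finds the Lipschitz constant of $\Phi_{FB}$. The main theorem is proved in Section 4, and strong semismoothness in Section 5. Section 6 states what remains open.

## 2 Preliminaries

Our reference for Euclidean Jordan algebras is [7]. Throughout, $\mathcal J\neq\{0\}$ is such an algebra, with product $\circ$, identity $e$, rank $r$ and cone of squares $K$. As in [10], we use the trace inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. On $\mathcal J\times\mathcal J$ we put $\|(x,y)\|^2=\|x\|^2+\|y\|^2$.

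The *Lyapunov operator* $\mathcal L_x y:=x\circ y$ is self-adjoint. Let $x=\sum_i\lambda_ic_i$ be a spectral decomposition. Then $\mathcal J$ is the orthogonal sum of the Peirce spaces $J_{ij}$, $i\le j$, and $\mathcal L_x$ acts on $J_{ij}$ as multiplication by $(\lambda_i+\lambda_j)/2$ [7, Theorems III.1.2 and IV.2.1]. Consequently $\|x\circ y\|\le\|x\|\|y\|$, and
$$\mathcal L_x^2\preceq\mathcal L_{x^2}\quad(x\in\mathcal J),\qquad \mathcal L_{x^2}\preceq2\mathcal L_x^2\quad(x\in K). \tag{2.1}$$
Moreover, $\mathcal L_x$ is invertible for $x\in\operatorname{int}K$. By the inverse function theorem, the square root is smooth on $\operatorname{int}K$.

**Theorem 2.1** ([7, Proposition III.4.4 and Chapter V]). *Every Euclidean Jordan algebra is an orthogonal direct sum of simple ideals. A simple one is isomorphic to a spin factor, to $\mathrm{Herm}_n(\mathbb R)$, $\mathrm{Herm}_n(\mathbb C)$ or $\mathrm{Herm}_n(\mathbb H)$, or to the exceptional algebra $\mathrm{Herm}_3(\mathbb O)$.*

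We use two standard consequences. First, a simple algebra of rank at least $m$ contains an isometric copy of $\mathrm{Herm}_m(\mathbb R)$ as a subalgebra. Second, every simple algebra except $\mathrm{Herm}_3(\mathbb O)$ has a unital embedding into some $\mathrm{Herm}_N(\mathbb C)$, and this embedding multiplies the inner product by a positive constant [7, Proposition III.4.1].

For the exceptional algebra we use the following lemma instead. It rests on a classical normal form, whose proof we include.

**Lemma 2.2.** *For $s,t\in\mathrm{Herm}_3(\mathbb O)$ there is an orthogonal decomposition*
$$\mathrm{Herm}_3(\mathbb O)=\mathcal B\oplus M_1\oplus M_2\oplus M_3$$
*such that $\mathcal B$ is a subalgebra containing $e,s,t$, each $\mathcal B\oplus M_k$ is a subalgebra isomorphic to $\mathrm{Herm}_3(\mathbb H)$, and $\mathcal B\circ M_k\subseteq M_k$.*

*Proof.* Automorphisms are isometries and act transitively on Jordan frames [7, Theorem IV.2.5]. We may therefore assume that $s$ is diagonal. Write
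$$X=\begin{pmatrix}\alpha_1&x_3&\bar x_2\\ \bar x_3&\alpha_2&x_1\\ x_2&\bar x_1&\alpha_3\end{pmatrix},\qquad \det X=\alpha_1\alpha_2\alpha_3-\sum_i\alpha_i|x_i|^2+2\operatorname{Re}\big(x_1(x_2x_3)\big).$$
For a unit octonion $q$, let $T_q$ fix the $\alpha_i$ and send $(x_1,x_2,x_3)$ to $(\bar qx_1\bar q,\ qx_2,\ x_3q)$. The Moufang identity gives $(qx_2)(x_3q)=q(x_2x_3)q$, and $w\mapsto qwq$ is an isometry. Hence $T_q$ preserves $\det$. As it also fixes $e$, it preserves eigenvalues, and so it preserves $\operatorname{tr}X^2$ and $\operatorname{tr}X^3$. By polarization it preserves $\langle X,Y\rangle$ and $\langle X\circ Y,Z\rangle$. Thus $T_q$ is an automorphism, and it fixes $s$.

We apply three such maps to $X=t$, omitting a step if the entry concerned is zero.

1. Choosing $q$ with $q^2=x_1/|x_1|$ makes $x_1$ real.
2. Choosing an imaginary $q\perp x_2$ makes $x_2$ imaginary.
3. Choosing $q=x_2/|x_2|$ makes $x_2$ real.

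In the last two steps $q$ is imaginary, so $x_1$ only changes sign. All entries of $s$ and $t$ now lie in a subfield $C=\mathbb R+\mathbb Ri$ of $\mathbb O$.

Left multiplication by $i$ is an orthogonal complex structure on $C^\perp$. This gives an orthogonal decomposition $\mathbb O=C\oplus Cj_1\oplus Cj_2\oplus Cj_3$, in which each $C\oplus Cj_k$ is a quaternion subalgebra. Let $\mathcal B=\mathrm{Herm}_3(C)$, and let $M_k$ be its orthogonal complement in $\mathrm{Herm}_3(C\oplus Cj_k)$. The inclusion $\mathcal B\circ M_k\subseteq M_k$ holds because Lyapunov operators are self-adjoint. □

We turn to inequalities on $\mathcal L^{-1}$. For $s,t\in\mathcal J$ and $\varepsilon\ge0$, put
$$a_\varepsilon(s,t):=(s^2+t^2+\varepsilon^2e)^{1/2}.$$
For the rest of this section, assume that $a:=a_\varepsilon(s,t)\in\operatorname{int}K$. Given $u,v\in\mathcal J$, define
$$p:=\mathcal L_a^{-1}s,\qquad b:=\mathcal L_a^{-1}(s\circ u+t\circ v),\qquad Q(u,v):=2\langle u,b\rangle+\langle p,\,u^2+v^2-b^2\rangle. \tag{2.2}$$

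The next two lemmas concern $\mathcal J=\mathrm{Herm}_N(\mathbb C)$. Here juxtaposition is the matrix product, and scalars stand for multiples of $I$. For arbitrary complex matrices we put $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}X^*Y$ and $\|X\|^2=\langle X,X\rangle$. A *contraction* is a matrix of operator norm at most one. With $E_\tau:=\exp(-\tau a)$, we have
$$\mathcal L_a^{-1}w=2\int_0^\infty E_\tau wE_\tau\,d\tau. \tag{2.3}$$

**Lemma 2.3.** *In $\mathrm{Herm}_N(\mathbb C)$ we have $pap\preceq a$ and $p^2\preceq I$.*

*Proof.* Since $s^2\preceq a^2$, the matrix $a^{-1}s$ is a contraction. Let $P=a^{-1/2}pa^{1/2}$. For vectors $\xi,\eta$, formula (2.3) gives
$$\eta^*P\xi=2\int_0^\infty(a^{1/2}E_\tau\eta)^*\,(a^{-1}s)\,(a^{1/2}E_\tau\xi)\,d\tau.$$
Because $2\int_0^\infty aE_{2\tau}\,d\tau=I$, the Cauchy–Schwarz inequality shows that $P$ is a contraction. The inequality $PP^*\preceq I$ is the first claim. The second holds because $p$ is Hermitian and similar to $P$. □

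The following lemma is the key step. Its proof uses a frequency-domain argument of the kind familiar from linear systems theory.

**Lemma 2.4.** *In $\mathrm{Herm}_N(\mathbb C)$, let $D\in\mathbb C^{N\times N}$ be the solution of $aD+Da=(s-a)u+tv$. Then $b=u+D+D^*$ and*
$$\mathcal L_a^{-1}\big(v^2-D^*D-D^*u-uD\big)\succeq D^*a^{-1}D. \tag{2.4}$$

*Proof.* Adding the equation for $D$ to its adjoint gives $a\circ(u+D+D^*)=s\circ u+t\circ v$. This is the first claim.

Fix $\xi\in\mathbb C^N$, and define $f,g,h:\mathbb R\to\mathbb C^N$ by
$$(f,g,h)(\tau)=\begin{cases}(uE_\tau\xi,\ vE_\tau\xi,\ DE_\tau\xi),&\tau\ge0,\\ (0,\ 0,\ E_{-\tau}D\xi),&\tau<0.\end{cases}$$
These functions decay exponentially, $h$ is continuous, and $ah-h'=(s-a)f+tg$ for $\tau\ne0$. Their Fourier transforms therefore satisfy
$$(a-i\omega)(\hat h+\hat f)=(s-i\omega)\hat f+t\hat g,\qquad\omega\in\mathbb R.$$
The $N\times2N$ matrix $(a-i\omega)^{-1}[\,s-i\omega,\ \ t\,]$ is a contraction, since $s^2+t^2+\omega^2\preceq a^2+\omega^2$. By Plancherel's theorem, $\int_{\mathbb R}|h+f|^2\le\int_{\mathbb R}(|f|^2+|g|^2)$. Equivalently,
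$$\int_{-\infty}^0|h|^2\,d\tau\le\int_0^\infty\big(|f|^2+|g|^2-|h+f|^2\big)\,d\tau.$$
The left side equals $\frac12\xi^*D^*a^{-1}D\xi$. By (2.3), the right side equals $\frac12\xi^*\mathcal L_a^{-1}(v^2-D^*D-D^*u-uD)\xi$. □

We can now prove the two estimates used in Sections 3 and 4.

**Proposition 2.5.** *In every Euclidean Jordan algebra, the quantities (2.2) satisfy*
$$\text{(i)}\quad\|b\|^2\le\|u\|^2+\|v\|^2,\qquad\qquad\text{(ii)}\quad|Q(u,v)|\le\sqrt5\,\big(\|u\|^2+\|v\|^2\big).$$

For matrices, (i) also follows from the Wigner–Yanase–Lieb concavity theorem [11], and we claim no novelty for that case; see [16] for closely related Hilbert–Schmidt inequalities. Our proof of it is a form of the geometric-mean argument of [1].

*Proof.* In Steps 1 and 2 we take $\mathcal J=\mathrm{Herm}_N(\mathbb C)$.

*Step 1: proof of (i).* The adjoint of $(u,v)\mapsto b$ sends $a\circ h$ to $(s\circ h,t\circ h)$. So we must show that $\|s\circ h\|^2+\|t\circ h\|^2\le\|a\circ h\|^2$ for Hermitian $h$. Since $2\|s\circ h\|^2=\operatorname{tr}(s^2h^2)+\operatorname{tr}(shsh)$ and $s^2+t^2\preceq a^2$, it suffices to prove
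$$\operatorname{tr}(shsh+thth)\le\operatorname{tr}(ahah). \tag{2.5}$$
Put $S_1=a^{-1/2}sa^{-1/2}$ and $S_2=a^{-1/2}ta^{-1/2}$. The map $\Gamma(X)=\sum_kS_kXS_k$ on $\mathbb C^{N\times N}$ is self-adjoint. Under $Y=a^{-1/2}Xa^{1/2}$ it is similar to $\Gamma_1(Y)=\sum_kW_kYW_k$, where $W_1=a^{-1}s$ and $W_2=a^{-1}t$. As $\sum_kW_kW_k^*\preceq I$,
$$|\operatorname{tr}Z^*\Gamma_1(Y)|\le\sum_k\|W_k^*Z\|\,\|YW_k\|\le\|Z\|\,\|Y\|.$$
Hence the eigenvalues of $\Gamma$ lie in $[-1,1]$, and $\langle X,\Gamma(X)\rangle\le\|X\|^2$. Taking $X=a^{1/2}ha^{1/2}$ gives (2.5).

*Step 2: proof of (ii).* Put $\lambda=\sqrt5$ and $\kappa=\lambda-2$, so that $1+\kappa^2=2\kappa\lambda$. Lemma 2.3 and $pa+ap=2s$ give
$$(p-\kappa)a(p-\kappa)\preceq2\kappa(\lambda a-s),\qquad(p+\kappa)^2\preceq2\kappa(\lambda+p). \tag{2.6}$$
In particular $\lambda a-s\succeq0$. Take the inner product of (2.4) with this matrix, and note that $\mathcal L_a^{-1}(\lambda a-s)=\lambda-p$. Using (2.6) and then $\|X\|^2\ge\operatorname{Re}\operatorname{tr}X^2$, we obtain
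$$\begin{aligned}\operatorname{tr}\big[(\lambda-p)(v^2-D^*D-D^*u-uD)\big]&\ge\operatorname{tr}\big[(\lambda a-s)D^*a^{-1}D\big]\\&\ge\frac1{2\kappa}\big\|a^{-1/2}D(p-\kappa)a^{1/2}\big\|^2\\&\ge\frac1{2\kappa}\operatorname{Re}\operatorname{tr}\big[((p-\kappa)D)^2\big].\end{aligned} \tag{2.7}$$

Let $\Delta=\lambda(\|u\|^2+\|v\|^2)-Q(u,v)$. Substituting $b=u+D+D^*$ gives
$$\begin{aligned}\Delta={}&\kappa\|u\|^2-4\langle u,D\rangle+2\langle u,pD+Dp\rangle+\operatorname{tr}\big[p(DD^*+D^*D)\big]\\&+2\operatorname{Re}\operatorname{tr}(pD^2)+\operatorname{tr}\big[(\lambda-p)v^2\big].\end{aligned}$$
Bound the last term from below by (2.7). The terms $2\langle u,Dp\rangle$ and $\operatorname{tr}(pD^*D)$ then cancel, leaving
$$\begin{aligned}\Delta\ge{}&\kappa\|u\|^2+2\langle u,(p+\kappa)D\rangle+\operatorname{tr}\big[(\lambda+p)DD^*\big]\\&+2\operatorname{Re}\operatorname{tr}(pD^2)+\frac1{2\kappa}\operatorname{Re}\operatorname{tr}\big[((p-\kappa)D)^2\big].\end{aligned}$$
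Set $Z=(p+\kappa)D$. By (2.6), the third term is at least $\|Z\|^2/(2\kappa)$. The last two terms add up to $\operatorname{Re}\operatorname{tr}(Z^2)/(2\kappa)$. Therefore
$$\Delta\ge\kappa\|u\|^2+2\langle u,Z\rangle+\frac1{4\kappa}\|Z+Z^*\|^2=\frac1{4\kappa}\|2\kappa u+Z+Z^*\|^2\ge0.$$
Replacing $(s,u)$ by $(-s,-u)$ changes the sign of $Q$, so (ii) follows.

*Step 3: general algebras.* All quantities split over the simple ideals, so we may assume that $\mathcal J$ is simple. If $\mathcal J$ is not exceptional, embed it in $\mathrm{Herm}_N(\mathbb C)$ and apply Steps 1 and 2.

If $\mathcal J=\mathrm{Herm}_3(\mathbb O)$, apply Lemma 2.2. The elements $a$ and $p$ lie in $\mathcal B$, so $\mathcal L_a,\mathcal L_s,\mathcal L_t,\mathcal L_p$ preserve each of the four summands. Since $\langle p,w^2\rangle=\langle\mathcal L_pw,w\rangle$, the quadratic forms $\|b\|^2$ and $Q$ are the sums of their restrictions to $\mathcal B\times\mathcal B$ and to the spaces $M_k\times M_k$. Each restriction is computed inside a copy of $\mathrm{Herm}_3(\mathbb H)$, where (i) and (ii) are already proved. □

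## 3 The Lipschitz Constant of the FB Function

As in [10], we work with the smoothed square root $a_\varepsilon$ and then let $\varepsilon\to0$.

**Lemma 3.1.** *If $a=a_\varepsilon(s,t)\in\operatorname{int}K$, then $a_\varepsilon$ is smooth near $(s,t)$. Its first and second derivatives in the direction $(u,v)$ are $b$ and $\mathcal L_a^{-1}(u^2+v^2-b^2)$.*

*Proof.* The square root is smooth on $\operatorname{int}K$. Differentiating $a_\varepsilon^2=s^2+t^2+\varepsilon^2e$ twice along $(u,v)$ gives $a\circ a'=s\circ u+t\circ v$ and $a\circ a''+(a')^2=u^2+v^2$. □

**Theorem 3.2.** *In every Euclidean Jordan algebra, $(x,y)\mapsto(x^2+y^2)^{1/2}$ is nonexpansive, and the least Lipschitz constant of $\Phi_{FB}$ is $1+\sqrt2$.*

*Proof.* For $\varepsilon>0$, the map $a_\varepsilon$ is nonexpansive by Lemma 3.1 and Proposition 2.5(i). Since $\|a_\varepsilon-a_0\|\le\varepsilon\sqrt r$, so is $a_0$. The map $(x,y)\mapsto x+y$ has norm $\sqrt2$, which gives the upper bound. It is attained by the two points $(0,0)$ and $(-e,-e)$. □

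## 4 The Lipschitz Constant of the Derivatives of $\Psi_{FB}$

Let $L(\mathcal J)$ denote the least Lipschitz constant of $\nabla\Psi_{FB}$ on $\mathcal J\times\mathcal J$. The following is our main theorem.

**Theorem 4.1.** *Every Euclidean Jordan algebra $\mathcal J$ satisfies*
$$3+2\sqrt2\le L(\mathcal J)\le3+\sqrt{10}. \tag{4.1}$$
*If $\mathcal J$ has a simple ideal of rank at least $2n+1$, where $n\ge1$, then*
$$L(\mathcal J)\ge3+\sqrt{10}-\frac{2\sqrt2}{n}. \tag{4.2}$$
*In particular, $\sup_{\mathcal J}L(\mathcal J)=\lim_{m\to\infty}L(\mathrm{Herm}_m(\mathbb R))=3+\sqrt{10}$.*

We prove it with the help of three lemmas. Make the orthogonal change of variables
$$s=-\frac{x+y}{\sqrt2},\qquad t=\frac{x-y}{\sqrt2}.$$
Then $s^2+t^2=x^2+y^2$, so $\Phi_{FB}(x,y)=-\sqrt2s-a_0(s,t)$ and $\Psi_{FB}(x,y)=\psi_0(s,t)$, where
$$\psi_\varepsilon(s,t):=\tfrac32\|s\|^2+\tfrac12\|t\|^2+\sqrt2\,\langle s,a_\varepsilon(s,t)\rangle.$$
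The same cross term is isolated in [10].

**Lemma 4.2.** *If $a=a_\varepsilon(s,t)\in\operatorname{int}K$, then*
$$\nabla\psi_\varepsilon(s,t)=\big(3s+\sqrt2(a+p\circ s),\ \ t+\sqrt2\,p\circ t\big), \tag{4.3}$$
*and the second derivative of $\psi_\varepsilon$ in the direction $(u,v)$ is*
$$3\|u\|^2+\|v\|^2+\sqrt2\,Q(u,v). \tag{4.4}$$

*Proof.* By Lemma 3.1, the first derivative of $\langle s,a_\varepsilon\rangle$ is
$$\langle u,a\rangle+\langle s,b\rangle=\langle a+p\circ s,u\rangle+\langle p\circ t,v\rangle.$$
The second derivative is $2\langle u,b\rangle+\langle s,\mathcal L_a^{-1}(u^2+v^2-b^2)\rangle=Q(u,v)$. □

The other two lemmas show that $\sqrt5$ is optimal in Proposition 2.5(ii).

**Lemma 4.3.** *For each $n\ge1$ there are a lower triangular contraction $W\in\mathbb R^{2n\times2n}$ and a vector $\xi\ne0$ such that, with $\eta=W\xi$,*
$$2\xi^T\eta+\frac12\sum_{j=1}^{2n}W_{jj}(\xi_j^2-\eta_j^2)\ge\Big(\sqrt5-\frac2n\Big)|\xi|^2.$$

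*Proof.* Let $\gamma=(1+\sqrt5)/2$, so that $\gamma^2-1=\gamma$ and $\gamma^2+1=\gamma+2=\sqrt5\gamma$. For $1\le i\le n$ write $i'=2n+1-i$, and put
$$\xi_i=\eta_{i'}=\gamma\sqrt{2i-1},\qquad\eta_i=\xi_{i'}=\sqrt{2i-1}.$$
Put $z_j=\sqrt\gamma\,\min\{j,2n-j\}$ for $0\le j\le2n$. For $j\in\{i,i'\}$, the plane vectors $(\xi_j,z_{j-1})$ and $(\eta_j,z_j)$ both have squared length $\rho_i:=2i-1+\gamma i^2$. Let $O_j$ be the orthogonal $2\times2$ matrix taking the first vector to the second, chosen to be a rotation if $j\le n$ and a reflection if $j>n$.

For $f\in\mathbb R^{2n}$, define $Wf$ by the recursion
$$w_0=0,\qquad\begin{pmatrix}(Wf)_j\\ w_j\end{pmatrix}=O_j\begin{pmatrix}f_j\\ w_{j-1}\end{pmatrix}.$$
Then $W$ is lower triangular, $|Wf|^2+w_{2n}^2=|f|^2$, and $W\xi=\eta$. The entry $W_{jj}$ is the upper left entry of $O_j$, so
$$W_{ii}=\frac{\gamma(2i-1)+\gamma i(i-1)}{\rho_i},\qquad W_{i'i'}=\frac{\gamma(2i-1)-\gamma i(i-1)}{\rho_i}.$$
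It follows that
$$\frac{W_{ii}-W_{i'i'}}2=1-\frac{2i-1+\gamma i}{\rho_i}\ge1-\frac{\sqrt5}{i}.$$
Since $\xi_i^2-\eta_i^2=\eta_{i'}^2-\xi_{i'}^2=\gamma(2i-1)$, we get
$$\frac12\sum_jW_{jj}(\xi_j^2-\eta_j^2)\ge\gamma\,(n^2-2\sqrt5\,n).$$
Finally, $2\xi^T\eta=4\gamma n^2$ and $|\xi|^2=\sqrt5\gamma n^2$. □

**Lemma 4.4.** *Let $\mathcal J=\mathrm{Herm}_{2n+1}(\mathbb R)$ and $\varepsilon=0$. The supremum of $Q(u,0)/\|u\|^2$, over $u\ne0$ and over $s,t$ with $s^2+t^2\succ0$, is at least $\sqrt5-2/n$.*

*Proof.* Let $m=2n+1$, and let $\mathbf e_m$ be the last unit vector of $\mathbb R^m$. Extend $W,\xi,\eta$ from Lemma 4.3 to size $m$ by zeros. For $0<\delta<1$, put $a=\operatorname{diag}(\delta,\delta^2,\dots,\delta^m)$. Let $\hat s$ be the symmetric matrix with $\hat s_{ij}=\delta^iW_{ij}$ for $i\ge j$.

The $(i,j)$ entry of $a^{-1}\hat s$ is $W_{ij}$ for $i\ge j$ and $\delta^{j-i}W_{ji}$ for $i<j$. Thus $a^{-1}\hat s\to W$ as $\delta\to0$. Put
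$$s=\hat s/\max\{1,\|a^{-1}\hat s\|_{\rm op}\}.$$
Then $a^{-1}s\to W$ and $s^2\preceq a^2$. With $t=(a^2-s^2)^{1/2}$ we have $a=a_0(s,t)$. From $p_{ij}=2s_{ij}/(\delta^i+\delta^j)$ we see that $p_{mm}=0$ and $p\to\operatorname{diag}(W_{11},\dots,W_{mm})$.

Take $u=\xi\mathbf e_m^T+\mathbf e_m\xi^T$ and $v=0$. Since $s\mathbf e_m=0$,
$$b=\beta\mathbf e_m^T+\mathbf e_m\beta^T,\qquad\text{where }\beta=(a+\delta^m)^{-1}s\xi.$$
Here $\beta_m=0$ and $\beta\to\eta$. Therefore
$$Q(u,0)=4\xi^T\beta+\xi^Tp\xi-\beta^Tp\beta\ \longrightarrow\ 4\xi^T\eta+\sum_jW_{jj}(\xi_j^2-\eta_j^2).$$
As $\|u\|^2=2|\xi|^2$, Lemma 4.3 gives the claim. □

*Proof of Theorem 4.1.* Let $\varepsilon>0$. By (4.4) and Proposition 2.5(ii), the Hessian of $\psi_\varepsilon$ has norm at most $3+\sqrt{10}$ everywhere. So $\nabla\psi_\varepsilon$ is $(3+\sqrt{10})$-Lipschitz.

Also $\nabla\psi_\varepsilon(0,0)=(\sqrt2\varepsilon e,0)$. By the Arzelà–Ascoli theorem, $\nabla\psi_\varepsilon$ converges locally uniformly along some sequence $\varepsilon\to0$. Since $\psi_\varepsilon\to\psi_0$ locally uniformly, $\psi_0$ is continuously differentiable and the limit is $\nabla\psi_0$. This proves the upper bound in (4.1).

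The lower bound in (4.1) follows from $\psi_0(\tau e,0)=\frac12(3+2\sqrt2)\tau^2\|e\|^2$ for $\tau>0$.

For $\mathcal J=\mathrm{Herm}_{2n+1}(\mathbb R)$, inequality (4.2) follows from (4.4) and Lemma 4.4. In general, $\mathcal J$ contains an isometric copy $\mathcal S$ of this algebra. The restriction of $\Psi_{FB}$ to $\mathcal S\times\mathcal S$ is the merit function of $\mathcal S$, and its gradient is the orthogonal projection of $\nabla\Psi_{FB}$. Hence $L(\mathcal J)\ge L(\mathcal S)$. □

## 5 Strong Semismoothness

A map $F$ is *strongly semismooth* at $\bar z$ [13] if it is Lipschitz near $\bar z$, directionally differentiable at $\bar z$, and
$$\sup_{V\in\partial F(\bar z+h)}\|F(\bar z+h)-F(\bar z)-Vh\|=O(\|h\|^2).$$
Here $\partial F(z)$ is Clarke's generalized Jacobian: the convex hull of the limits of $F'(z_k)$ over differentiability points $z_k\to z$.

**Theorem 5.1.** *In every Euclidean Jordan algebra, $\Phi_{FB}$ and $\nabla\Psi_{FB}$ are strongly semismooth at every point.*

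The idea is to separate the small eigenvalues of $s^2+t^2$ by a smooth change of frame, as in the reduction technique for matrix cones [3]. The nonsmooth part that remains is positively homogeneous, and the following elementary lemma applies to it.

**Lemma 5.2.** *Let $H$ be a globally Lipschitz, positively homogeneous map between Euclidean spaces. Let $\zeta$ be $C^2$ near $\bar z$ with $\zeta(\bar z)=0$, and let $G$ be $C^2$ near $(\bar z,0)$. Then $F(z)=G(z,H(\zeta(z)))$ is strongly semismooth at $\bar z$.*

*Proof.* Clearly $F$ is Lipschitz near $\bar z$. Put $z=\bar z+h$ and $P(h)=G'(\bar z,0)\big(h,H(\zeta'(\bar z)h)\big)$. Then $P$ is positively homogeneous and
$$F(z)=F(\bar z)+P(h)+O(\|h\|^2).$$
In particular, $F$ is directionally differentiable at $\bar z$.

Uniformly for $0\le\tau\le1$, we have $\zeta(z+\tau h)=(1+\tau)\zeta(z)+O(\tau\|h\|^2)$. The assumptions on $H$ then give
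$$H(\zeta(z+\tau h))-H(\zeta(z))=\tau H(\zeta'(\bar z)h)+O(\tau\|h\|^2),$$
and hence $F(z+\tau h)-F(z)=\tau P(h)+O(\tau\|h\|^2)$. If $F$ is differentiable at $z$, we conclude that $F(z)-F(\bar z)-F'(z)h=O(\|h\|^2)$. This estimate passes to limits and convex combinations. □

An idempotent $c$ gives the orthogonal decomposition $\mathcal J=J_1\oplus J_{1/2}\oplus J_0$ into eigenspaces of $\mathcal L_c$. We write $x=x^{(1)}+x^{(1/2)}+x^{(0)}$ accordingly. By [7, Proposition IV.1.1], $J_1$ and $J_0$ are subalgebras, and
$$J_1\circ J_0=\{0\},\qquad(J_1+J_0)\circ J_{1/2}\subseteq J_{1/2},\qquad J_{1/2}\circ J_{1/2}\subseteq J_1+J_0. \tag{5.1}$$
If $x\in K$, self-duality shows that $x^{(1)}$ and $x^{(0)}$ lie in the cones of squares of $J_1$ and $J_0$.

**Lemma 5.3.** *For $\sigma,\theta\in J_1\oplus J_{1/2}$, let $A=((\sigma^2+\theta^2)^{(1)})^{1/2}\in J_1$. There is a globally Lipschitz, positively homogeneous map $H=(H_1,H_2,H_3)$ on $(J_1\oplus J_{1/2})^2$ such that $H_1=A$ and, whenever $A$ is invertible in $J_1$,*
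$$H_2=q\circ\sigma,\qquad H_3=q\circ\theta,\qquad\text{where }q\in J_1\text{ solves }A\circ q=\sigma^{(1)}.$$

*Proof.* For $\varepsilon>0$ let $A_\varepsilon=(A^2+\varepsilon^2c)^{1/2}$, let $\Lambda$ be the inverse of $\mathcal L_{A_\varepsilon}$ on $J_1$, and let $q_\varepsilon=\Lambda\sigma^{(1)}$. For $w\in\{\sigma,\theta\}$ and $k\in J_1$, the inequalities (2.1) give
$$\|w\circ k\|^2\le\langle w^2,k^2\rangle\le\langle A_\varepsilon^2,k^2\rangle\le2\|A_\varepsilon\circ k\|^2.$$
So the map $k\mapsto w\circ\Lambda k$ and its adjoint $x\mapsto\Lambda(w\circ x)^{(1)}$ have norm at most $\sqrt2$. In particular, $q_\varepsilon=\Lambda(\sigma\circ c)^{(1)}$ has norm at most $\sqrt{2r}$.

The derivatives in a unit direction $(\sigma',\theta')$ are
$$A_\varepsilon'=\Lambda(\sigma\circ\sigma'+\theta\circ\theta')^{(1)},\qquad(q_\varepsilon\circ w)'=w\circ\Lambda\big((\sigma')^{(1)}-A_\varepsilon'\circ q_\varepsilon\big)+q_\varepsilon\circ w'.$$
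By the preceding estimates, both are bounded in terms of $r$ alone. Hence the maps $(A_\varepsilon,\ q_\varepsilon\circ\sigma,\ q_\varepsilon\circ\theta)$ have a common Lipschitz constant.

As $\varepsilon\to0$, these maps converge to $(A,q\circ\sigma,q\circ\theta)$ wherever $A$ is invertible in $J_1$. Such points are dense, because they include all points with $\sigma^{(1)}$ invertible in $J_1$. The maps therefore converge everywhere to a Lipschitz map $H$ with $H_1=A$. This map is positively homogeneous on the dense set, and so everywhere. □

**Lemma 5.4.** *Let $\bar w\in K\setminus\operatorname{int}K$, and let $c$ be its spectral idempotent for the eigenvalue $0$. For $w$ near $\bar w$ there is an automorphism $g_w$, depending smoothly on $w$, with $g_{\bar w}=\mathrm{id}$ and $(g_ww)^{(1/2)}=0$.*

*Proof.* For $k\in J_{1/2}$, the commutator $[\mathcal L_c,\mathcal L_k]$ is a derivation [7, Proposition II.4.1], so its exponential is an automorphism. The map
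$$(k,w)\mapsto\big(\exp([\mathcal L_c,\mathcal L_k])\,w\big)^{(1/2)}$$
vanishes at $(0,\bar w)$. Its partial derivative in $k$ there is
$$k\mapsto c\circ(k\circ\bar w)-k\circ(c\circ\bar w)=\tfrac12\,\bar w\circ k.$$
This is invertible on $J_{1/2}$, because its eigenvalues have the form $\lambda_i(\bar w)/4$ with $\lambda_i(\bar w)>0$. The implicit function theorem gives the result. □

*Proof of Theorem 5.1.* It suffices to treat $a_0$ and $\nabla\psi_0$ at a point $\bar z=(\bar s,\bar t)$. If $\bar w=\bar s^2+\bar t^2$ lies in $\operatorname{int}K$, both maps are smooth near $\bar z$.

Otherwise, take $c$ as in Lemma 5.4. By (2.1), $\|c\circ\bar s\|^2+\|c\circ\bar t\|^2\le\langle\bar w,c\rangle=0$, so $\bar s,\bar t\in J_0$. For $z=(s,t)$ near $\bar z$, put
$$g=g_{s^2+t^2},\qquad\tilde s=gs,\qquad\tilde t=gt,\qquad\zeta(z)=(\sigma,\theta)=\big(\tilde s-\tilde s^{(0)},\ \tilde t-\tilde t^{(0)}\big).$$
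These depend smoothly on $z$, and $\zeta(\bar z)=0$. Below, $H_i$ stands for $H_i(\zeta(z))$.

The element $\tilde w=\tilde s^2+\tilde t^2$ has no component in $J_{1/2}$, and $\tilde w^{(1)}=(\sigma^2+\theta^2)^{(1)}$ by (5.1). Since $\bar w$ is invertible in $J_0$, the map $B(z)=(\tilde w^{(0)})^{1/2}$ is smooth near $\bar z$ (with $B=0$ if $J_0=\{0\}$). Thus
$$a_0(z)=g^{-1}\big(H_1+B(z)\big). \tag{5.2}$$

For $k\in J_1$, the operator $\mathcal L_{k+B(z)}$ preserves the three Peirce spaces. It is invertible on $J_{1/2}\oplus J_0$ at $(z,k)=(\bar z,0)$. Hence
$$\pi(z,k):=\big(\mathcal L_{k+B(z)}|_{J_{1/2}\oplus J_0}\big)^{-1}\big(\tilde s-\tilde s^{(1)}\big)$$
is smooth near $(\bar z,0)$.

Suppose that $a_0(z)\in\operatorname{int}K$. Then (5.2) gives $gp=q+\pi(z,H_1)$, with $q$ as in Lemma 5.3. Since $q\circ J_0=\{0\}$, formula (4.3) becomes
$$\begin{aligned}\nabla_s\psi_0(z)&=3s+\sqrt2\,g^{-1}\big(H_1+B(z)+H_2+\pi(z,H_1)\circ\tilde s\big),\\ \nabla_t\psi_0(z)&=t+\sqrt2\,g^{-1}\big(H_3+\pi(z,H_1)\circ\tilde t\big).\end{aligned} \tag{5.3}$$
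Such points $z$ are dense, and both sides are continuous by Theorem 4.1 and Lemma 5.3. So (5.3) holds for all $z$ near $\bar z$. Both (5.2) and (5.3) have the form required by Lemma 5.2. □

## 6 Final Remarks

We have found the best Lipschitz constant for $\nabla\Psi_{FB}$ that is valid in all Euclidean Jordan algebras, and we have proved that $\nabla\Psi_{FB}$ and $\Phi_{FB}$ are strongly semismooth. For a linear complementarity problem with data $(M,d)$, Theorem 4.1 shows that the gradient of $x\mapsto\Psi_{FB}(x,Mx+d)$ has Lipschitz constant at most $(3+\sqrt{10})(1+\|M\|_{\rm op}^2)$, whatever the symmetric cone.

We have not determined $L(\mathcal J)$ exactly for a fixed nonassociative algebra. By (4.2), it is strictly larger than $3+2\sqrt2$ whenever $\mathcal J$ has a simple ideal of rank at least $19$. Its exact value for second-order cones, or for symmetric matrices of a given size, is left open.
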